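\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,hyperref}
\newtheorem{ass}{Assumption}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\bF}{\bar F}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rev}{\mathrm{Rev}}

\begin{document}

\title{Pricing UAV Services under Unknown Regular Demand:
A Tight Worst-Case $\log^* n$ Law for Service Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unmanned aerial vehicle (UAV) that sells a mobile service pays for waiting and for serving from one battery. Wang and Duan optimized its prices and energy split for a known distribution of user valuations, and left learning open. We determine the worst-case cost of not knowing this distribution, for one UAV at one hotspot with a known user occurrence rate. Let $n$ be the expected number of users in a full-battery hover. Valuations are private, i.i.d.\ and regular, with median in $[1/n,n]$. For a given hovering time and any fixed service capacity $k$, the best guaranteed share of the informed optimum is $\Theta(\log^{(k+1)}n/\log^{(k)}n)$, where $\log^{(k)}$ is the $k$-fold logarithm. More generally, let $K$ be the number of users the battery can support and let $\kappa=\min\{k,K\}$. Once $\kappa$ exceeds an absolute constant, the minimax relative loss is
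$\Theta(\min\{1,\ \log^*n/\kappa+\kappa^{-1/2}+K^{-1/3}\})$,
and the first term has coefficient exactly one. In the worst case, finding the order of magnitude of the right price therefore costs about $\log^*n$ sales. Finally, when $K$ is large compared with $\log^*n$, we show that fixing the energy split before arrival loses up to half of the revenue.
\end{abstract}

\section{Introduction}

An unmanned aerial vehicle (UAV) can bring wireless access, computing or cached content to a crowd at short notice. For the same reason, its operator often has no sales history for that crowd. The UAV must find out what users will pay during the mission, and the mission ends when the battery does.

Wang and Duan \cite{WD} introduced an economic model of such services. In Stage I a hotspot is chosen. In Stage II the battery is divided between a hovering time $T$ and a service capacity $k$. In Stage III the capacity is priced dynamically, in the manner of \cite{GvR}. They found that a long hover compensates for private valuations: with exponential valuations and $k\le3$, the revenue approaches that of a UAV which sees each valuation. All three stages use the valuation distribution. Their paper ends by proposing UAVs that learn, adjust their prices, and decide on site how long to stay.

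Learning is difficult here because both outcomes of an experiment are costly. A price that is too high wastes hovering time, and a price that is too low wastes capacity. Moreover, the longer the UAV hovers, the deeper in the unknown tail the right price lies. We ask how much capacity and how much energy are needed to match a UAV that knows the distribution.

Pricing under unknown demand has been studied with unlimited supply \cite{KL}, with supply proportional to the market size \cite{BZ,WDY}, and under general resource constraints \cite{BKS}. For $k$ items and $n$ users with valuations in $[0,1]$, Babaioff et al.\ \cite{BDKS} lose $O((k\log n)^{2/3})$. For very small $k$ they need a monotone hazard rate (MHR). With unlimited supply and regular valuations, the loss $O(\sqrt n\log n)$ is achievable \cite{SW}. These bounds are additive, in units of the largest possible valuation, so they give no relative guarantee when the right price is much smaller. Relative guarantees are known for a single item \cite{BBDS}, where the gap is constant under MHR and unbounded for unrestricted distributions. For regular valuations, finding a $(1-\epsilon)$-optimal monopoly price takes $\tilde\Theta(\epsilon^{-3})$ samples \cite{HMR}, or as many price queries after one sample \cite{TWZ}. In those two papers an accepted offer uses up nothing. We know of no earlier tight relative guarantee for regular valuations and limited capacity.

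This paper contributes the following, for one UAV at one hotspot with a known occurrence rate and an unknown regular distribution whose median is known up to a polynomial factor.
\begin{itemize}
\item \emph{An iterated-logarithm law for fixed capacity (Section \ref{sec_small}):} With $k$ units and $n$ expected users, the optimal ratio is $\Theta(\log^{(k+1)}n/\log^{(k)}n)$. Each extra unit adds one more logarithm, and no fixed capacity secures a constant share. Under MHR, in contrast, the ratio tends to one even for $k=1$.
\item \emph{The minimax loss for every battery and every large capacity (Section \ref{sec_joint}):} We find the loss up to an absolute constant, with no logarithmic gap. It has three terms, which come from finding the price level, refining it, and balancing hovering against serving. The first term is exactly $\log^*n$ sales to leading order.
\item \emph{The cost of planning at the station (Section \ref{sec_plan}):} We find the exact limiting ratio of the best energy split made before arrival. It falls to $1/2$ as serving becomes expensive relative to hovering.
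\end{itemize}

\section{System Model and Problem Formulation}\label{sec_model}

A UAV reaches its hotspot with energy $B$. One slot of hovering costs one unit of energy, and serving one user costs $c\ge0$. At most $k\in\{1,2,\ldots,\infty\}$ users may be served. At the start of a slot the UAV may post a price, provided that it has capacity left and at least $1+c$ energy. A user then appears with probability $\alpha\in(0,1]$, independently across slots, and buys if his valuation is at least the price. Valuations are nonnegative and i.i.d., with $\bF(p)=\Pr(v\ge p)$. The UAV knows $B,c,k,\alpha$ and may randomize. It observes arrivals and purchases, but never a valuation.

The case $c=0$, $B=T$ is Stage III of \cite{WD}, where service energy has already been set aside. The case $k=\infty$ is Stage II with the split decided on site. We write
\[
n=\alpha B,\qquad K=\frac{n}{1+\alpha c},\qquad \kappa=\min\{k,K\},
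\]
and assume $\kappa\ge1$. Here $K$ is the nominal number of users served if everyone is accepted. Note that $1+c\le B/K$.

\begin{ass}\label{ass_reg}
The distribution is regular: the odds against a sale, $G(p)=1/\bF(p)-1\in[0,\infty]$, are convex on $[0,\infty)$.
\end{ass}

For a smooth distribution with density $f$, this says that $v-\bF(v)/f(v)$ is nondecreasing \cite{Ew}, which is the weak form of the assumption in \cite{WD}. As usual, an atom at the top of the support is allowed.

Some knowledge of scale is necessary for a relative guarantee \cite{TWZ}. Let $\mathcal F_n$ contain the regular distributions whose median $v_0=\max\{p:G(p)\le1\}$ lies in $[1/n,n]$. All our impossibility results hold even if $v_0\in[1,2]$ is known.

Let $\Rev(\mathcal A,F)$ be the expected revenue of policy $\mathcal A$, and let $\OPT(F)=\sup_{\mathcal A}\Rev(\mathcal A,F)$. In Stage III, $\OPT(F)$ is the profit $R_k(T)$ of \cite{WD}. Our object is
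\[
\rho=\sup_{\mathcal A}\ \inf_{F\in\mathcal F_n}\frac{\Rev(\mathcal A,F)}{\OPT(F)}.
\]
Logarithms are binary unless written $\ln$. The symbol $\log^{(j)}$ denotes the $j$-fold logarithm, and $\log^*n$ is the least $j$ with $\log^{(j)}n\le1$.

The nominal sales and revenue of a fixed price are
\[
s(p)=\min\Big\{k,\frac{n}{n/K+G(p)}\Big\},\qquad R(p)=p\,s(p).
\]
Put $R^*=\sup_pR(p)$, and define the \emph{reference price} $\pi=\max\{p:G(p)\le n/\kappa\}$. A \emph{trial} of weight $w\in(0,1]$ at price $p$ receives energy $wB$ and capacity $\lfloor wk\rfloor$, and posts $p$ for as long as these allow.

\begin{pro}\label{pro_basic}
Under Assumption \ref{ass_reg}, with $v_0>0$:
\begin{itemize}
\item[(a)] $\OPT(F)\le R^*$.
\item[(b)] The function $x\mapsto1/R(1/x)$ is convex.
\item[(c)] $G(p)\le np/(\kappa\pi)$ for $p\le\pi$, and $G(p)\ge np/(\kappa\pi)$ for $p>\pi$. Also $R(p)\ge\kappa p/2$ for $p\le\pi$, $R^*\le\kappa\pi$, and $v_0\le\pi\le nv_0$.
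\item[(d)] The number $S$ of sales in a trial satisfies
$\|S-ws(p)\|_4\le2\sqrt{ws(p)}+3$, where $\|X\|_4=(\E X^4)^{1/4}$.
\end{itemize}
\end{pro}

Appendix \ref{app_basic} contains the proof.

Part (c) says that knowing $\pi$ up to a constant factor secures a constant share of the revenue. Part (b) is suggested by the shared battery. Revenue need not be concave in the price, but the energy spent per dollar earned is convex in the reciprocal price.

\section{Dynamic Pricing with Fixed Service Capacity in Stage III}\label{sec_small}

\subsection{Locating the Price with One Sale per Sweep}

At first the UAV knows only that $\log\pi\in[a,a+L]$, where we may take
\begin{equation}\label{eq_start}
a=-2\lceil\log n\rceil,\qquad L=5\lceil\log n\rceil.
\end{equation}
This range remains valid for medians in $[n^{-2},n^2]$. A binary search over it would use about $\log L$ sales. Algorithm \ref{alg_sweep} instead lowers the price quickly until one user buys. It may pass $\pi$ without a sale. By regularity, however, each halving of the price at least doubles the odds of a sale, so it cannot go far below $\pi$.

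\begin{algorithm}[t]
\caption{One sweep of the range $[a,a+L]$}
\label{alg_sweep}
\begin{algorithmic}[1]
\STATE $\ell=\lceil\log L\rceil$, \ $t=\lceil B/(\kappa L^3)+1/\alpha\rceil$
\FOR{$j=a+L$ down to $a-4\ell$}
\STATE post the price $2^j$ for up to $t$ slots
\STATE at the first sale, return $(a,L)=(j-\ell,\,5\ell)$
\ENDFOR
\STATE if nothing was sold, end the mission
\end{algorithmic}
\end{algorithm}

\begin{pro}\label{pro_sweep}
For any $c\ge0$, suppose that $F$ is regular, $L\ge128$ and $\log\pi\in[a,a+L]$. Algorithm \ref{alg_sweep} uses at most one sale and $B\big(\frac{2}{\kappa L^2}+\frac{4L}{n}\big)$ slots. With probability at least $1-7/L$, it returns a range that contains $\log\pi$.
\end{pro}

We prove this in Appendix \ref{app_sweep}.

Each sale thus replaces the length of the range by roughly its logarithm. The next theorem shows that no policy learns faster.

\begin{thm}\label{thm_small}
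Let $c=0$ and $B=T$, and fix an integer $k\ge1$. As $n\to\infty$,
\[
\rho=\Theta(\eta_k(n)),\qquad \eta_k(n)=\frac{\log^{(k+1)}n}{\log^{(k)}n},
\]
with constants that depend only on $k$. Moreover, fix $\alpha$ and choose any policy for each $T$. There is a single regular distribution, with a density and median one, on which these policies earn $O(\eta_k(n))\OPT(F)$ for infinitely many $T$.
\end{thm}

See Appendix \ref{app_small} for the proof.

The hard distributions are staircases. Each step is a range of prices with nearly equal revenue, and its length is random. A sale on one step reveals little about the next, and it is unlikely that a step can be skipped. For $k=1$, hiding the scale is a familiar idea, and the rate has the same form as the bound of \cite{BBDS} for unrestricted distributions. The new point is that a regular distribution can hide the scale again after every sale.

\subsection{Comparison with Complete Information}

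If the UAV observed the valuations, not knowing $F$ would be cheap. For $\alpha=1$, the multiple-choice secretary algorithm \cite{Kl} obtains a $1-O(k^{-1/2})$ share of the $k$ largest valuations, whatever $n$ is. The loss also disappears under MHR, that is, when $\bF$ is log-concave. The descending prices of \cite{BBDS,BDKS} are enough in that case.

\begin{pro}\label{pro_mhr}
Let $c=0$, $B=T$, and fix $k$. For every MHR distribution in $\mathcal F_n$, one policy earns a $1-O(\log\log n/\log n)$ share of the expected sum of the $k$ largest valuations.
\end{pro}

The short argument is in Appendix \ref{app_mhr}.

So the finding of \cite{WD}, that a long hover compensates for private valuations, holds for all MHR distributions even when they are unknown. Theorem \ref{thm_small} shows that under regularity alone, a long hover drives the guaranteed share to zero.

\section{Joint Pricing and Energy Allocation in Stage II}\label{sec_joint}

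\subsection{Deciding the Split at the Hotspot}

We now allow any $B$, $c$ and $k$. Define
\[
\lambda=\min\Big\{1,\frac{\log^*n}{\kappa}\Big\},\qquad
\sigma=\max\{\kappa^{-1/2},K^{-1/3}\}.
\]
Algorithm \ref{alg_joint} first estimates $\pi$ within a constant factor. It then runs a bisection on the reciprocal price, where Proposition \ref{pro_basic}(b) applies. The trials receive total weight $W=1-\lambda-C_0\kappa^{-1/2}$ for a suitable constant $C_0$. The algorithm stops when this weight is used up, and the last trial is shortened to fit. No hovering time is chosen in advance.

The three-point comparison comes from convex bandits \cite{AFHKR}. Letting the confidence level depend on the trial length follows \cite{AB}. A bound without logarithms on the final error of one-dimensional convex optimization appears in \cite{CRTA}. Here we must also account for the revenue lost along the way.

\begin{algorithm}[t]
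\caption{Pricing and energy allocation without knowing $F$}
\label{alg_joint}
\begin{algorithmic}[1]
\STATE start from (\ref{eq_start}); repeat Algorithm \ref{alg_sweep} while $L>\sqrt\kappa$
\STATE obtain $\hat\pi$ by the binary search of Appendix \ref{app_upper}
\STATE $U=\kappa\hat\pi$, \ $\beta=1/128$, \ $I=[1/(\sigma^2U),\,64/\hat\pi]$
\FOR{$\lceil\log_{4/3}(64\kappa)\rceil$ rounds}
\STATE let $x_1<x_2<x_3$ divide $I$ into equal quarters
\FOR{level $i=\lfloor\log_4(1/\sigma)\rfloor$ down to $0$}
\STATE $w=16^{-i}$, \ $\tau_i=40\sigma8^i$
\STATE for $j=1,2,3$, run a trial of weight $w$ at price $1/x_j$; let $Z_j$ be its revenue divided by $wU$
\IF{$\max\{Z_2,\beta\}-Z_1>\tau_i$}
\STATE remove the left quarter of $I$; end the round
\ELSIF{$Z_2-Z_3>\tau_i$}
\STATE remove the right quarter of $I$; end the round
\ENDIF
\ENDFOR
\ENDFOR
\STATE run a trial of weight $1$ at price $1/\max I$
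\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm_joint}
There are absolute constants $\kappa_0$ and $C$ such that, for all $B,c,k,\alpha$ with $\kappa\ge\kappa_0$,
\[
\max\Big\{\lambda-\frac{C}{\sqrt\kappa},\ \frac{\sigma}{C}\Big\}
\le1-\rho\le\lambda+C\sigma.
\]
In particular,
\begin{equation}\label{eq_main}
1-\rho=\Theta\Big(\min\Big\{1,\ \frac{\log^*n}{\kappa}+\frac1{\sqrt\kappa}+\frac1{K^{1/3}}\Big\}\Big).
\end{equation}
Algorithm \ref{alg_joint} earns at least $(1-\lambda-C\sigma)R^*$ on every regular distribution with median in $[n^{-2},n^2]$.
\end{thm}

Appendix \ref{app_upper} proves the guarantee and Appendix \ref{app_lower} proves the converse.

The three terms in (\ref{eq_main}) have separate causes.
\begin{itemize}
\item The first is the cost of finding the price level. If $\kappa\to\infty$ and $\kappa/\log^*n\to z>0$, then $\rho\to\max\{0,1-1/z\}$. Heavy tails are not the reason: the hard distributions for this term have median one and $\bF(p)\le2^{-p/8}$ for $p\ge4$.
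\item The second is the cost of refining the price with about $\kappa$ observed sales.
\item The third is the cost of deciding whether to serve fewer users at a higher price and hover longer. Its exponent is the one in the sample bound of \cite{HMR}. For $k=\infty$ it dominates the second term.
\end{itemize}
Since $\log^*n\le5$ in any real market, the theorem is mainly good news for an operator. The market size has almost no effect on the capacity that learning requires.

\subsection{Deciding the Split at the Station}\label{sec_plan}

Stage II of \cite{WD} fixes the split beforehand. Call a policy \emph{planned} if it chooses, possibly at random, a pair $(k,T)$ with $T+ck\le B$ before arrival, and then prices adaptively within these two limits.

\begin{pro}\label{pro_plan}
Let $c>0$ and let $K$ exceed an absolute constant. Against the informed optimum with no capacity limit, the best worst-case ratio of a planned policy over $\mathcal F_n$ is
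\[
\frac{1+\alpha c}{1+2\alpha c}\pm O\Big(\frac{\log^*n}{K}+K^{-1/3}\Big).
\]
\end{pro}

This is shown in Appendix \ref{app_plan}.

When $K/\log^*n\to\infty$, deciding on site is asymptotically optimal by Theorem \ref{thm_joint}. Planning then loses the share $\alpha c/(1+2\alpha c)$, which approaches one half at a busy hotspot with costly service.

\section{Conclusion}

We determined how much revenue a single UAV must give up when its users' regular valuation distribution is unknown. For fixed capacity the answer is an iterated logarithm. For large capacity it is the three-term formula (\ref{eq_main}). With $c=0$ and $\alpha=1$, both results apply to any seller who posts prices for $k$ items to $n$ buyers.

We have not treated Stage I, where hotspots may have different unknown distributions and flying between them costs energy. Unknown occurrence rates also remain to be studied, as do the sharp constants in the last two terms of (\ref{eq_main}).

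\appendices

\section{Proof of Proposition \ref{pro_basic}}\label{app_basic}

Write $q(p)=\alpha\bF(p)$, so that $s=\min\{k,Bq/(1+cq)\}$.

(a) For a policy, let $\nu(D)$ be the expected number of sales at prices in $D$. Let $m\le k$ be the total mass of $\nu$, and let $p_0$ be its mean price. The expected revenue is $mp_0$. The expected energy used is at least
\[
\int(1/q+c)\,d\nu=\frac1\alpha\int(n/K+G)\,d\nu .
\]
Jensen's inequality gives $m(n/K+G(p_0))\le n$. Hence $m\le s(p_0)$ and $mp_0\le R^*$.

(b) We have $1/R(1/x)=\max\{x/k,\ x/K+xG(1/x)/n\}$. The function $xG(1/x)$ is convex because it is the perspective of $G$.

(c) Since $G$ is convex and $G(0)=0$, the ratio $G(p)/p$ is nondecreasing. Comparing $p$ with $\pi$, or with prices that decrease to $\pi$, gives the two bounds on $G$. For $p\le\pi$ we get $\kappa/2\le s(p)\le\kappa$. For $p>\pi$ we get $R(p)\le np/G(p)\le\kappa\pi$. Next, $n/\kappa\ge1$ gives $v_0\le\pi$. Finally $G(p)\ge p/v_0$ for $p>v_0$, which gives $\pi\le nv_0$.

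(d) Put $b=wB$ and $\mu=ws(p)$. If $\mu<bq/(1+cq)$, then $S\le wk=\mu$, and lowering $q$ can only increase $\mu-S$. So we may assume $\mu=bq/(1+cq)\le wk$.

Let $T_j$ be the slot of the $j$th user willing to buy. He is served exactly when $j\le wk$ and $T_j+cj\le b$. Put $t=b/(1+cq)$, so that $t+c\mu=b$. Let $N$ be the number of willing users in the first $\lfloor t\rfloor$ slots. Then
\[
\min\{N,\lfloor\mu\rfloor\}\le S\le\max\{N,\mu\}.
\]
As $\mu-1\le\E N\le\mu$, we have $|S-\mu|\le|N-\E N|+2$. The binomial variable $N$ has fourth central moment at most $3\mu^2+\mu\le(2\sqrt\mu+1)^4$.

\section{Proof of Proposition \ref{pro_sweep}}\label{app_sweep}

The sweep posts at most $2L$ prices, which gives the bound on slots. The expected number of users per price satisfies
\[
1+\frac{n}{\kappa L^3}\le\alpha t\le\frac{3n}{\kappa}.
\]
By Proposition \ref{pro_basic}(c), a price $p>\pi$ produces a sale with probability at most $3\pi/p$. A sale above $2^\ell\pi$ therefore has probability at most $6/L$.

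A price $p\le2^{-3\ell}\pi$ has $G(p)\le n/(\kappa L^3)$, so $\alpha t\bF(p)\ge1$. It is passed without a sale with probability at most $1/e$. At least $\ell$ prices of the sweep lie in $[2^{-4\ell}\pi,2^{-3\ell}\pi]$. All of them are passed with probability at most $e^{-\ell}\le1/L$. Outside these two events the sale is at a price $2^j$ with $\log\pi\in[j-\ell,j+4\ell]$. This proves the proposition.

We also record how the lengths shrink. A sweep with $L\ge128$ at least halves $L$. If $L\le64y$ and $y\ge1$, then $5\lceil\log L\rceil\le64\max\{1,\log y\}$. Hence, after $j<\log^*n$ sweeps from (\ref{eq_start}),
\begin{equation}\label{eq_L}
\log^{(j+1)}n\le L\le64\max\{1,\log^{(j+1)}n\}.
\end{equation}

\section{Proof of Theorem \ref{thm_small}}\label{app_small}

\subsection{The Policy}

Run $k-1$ sweeps. By Proposition \ref{pro_sweep} and (\ref{eq_L}), they take $o(T)$ slots. With probability $1-o(1)$ they leave a correct range of length $L=\Theta(\log^{(k)}n)$.

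Put $g=\lfloor\frac12\log L\rfloor$. Offer the last unit at the prices $2^{a+L-jg}$ for $j=0,\ldots,\lceil L/g\rceil$, each for $t=\lfloor Tg/(4L)\rfloor$ slots. This takes at most $T/2$ slots. The first of these prices that is at most $\pi$, say $p$, satisfies $p\ge\pi/\sqrt L$. For large $n$, Proposition \ref{pro_basic}(c) gives $\bF(p)\ge k\pi/(2np)$. An earlier sale brings more than $p$, so the expected revenue is at least
\[
p\big(1-e^{-\alpha t\bF(p)}\big)\ge\frac12\min\Big\{p,\frac{k\pi t}{2T}\Big\}
=\Omega\Big(\frac{\pi\log L}{L}\Big).
\]
Since $\OPT(F)\le k\pi$, we obtain $\rho=\Omega(\eta_k(n))$.

\subsection{Random Staircases}

This subsection allows any $c$ and $k$. Take a finite or infinite list $1=\Gamma_0<\Gamma_1<\cdots$ and positive integers $L_i$ with $4^{L_i}\le\Gamma_i/\Gamma_{i-1}$. Draw $J_1,J_2,\ldots$ independently, with $J_i$ uniform on $\{L_i+1,\ldots,2L_i\}$. Put $P_{-1}=0$, $P_0=1$, $P_i=2^{J_i}P_{i-1}$, and
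\[
G(p)=\max_{i\ge0}\ \Gamma_i\,\frac{p-P_{i-1}}{P_i}.
\]
If the list is finite, set $G=\infty$ above the last $P_i$. The function $G$ is convex and equals $p$ on $[0,1]$. It therefore defines a regular distribution with median one. On $[0,P_i]$ it depends only on $J_1,\ldots,J_i$.

Let $H_i=n/\Gamma_i$. The slopes $\Gamma_i/P_i$ are nondecreasing, so $G(P_i)\le\Gamma_i$. Also $G(p)\ge\Gamma_ip/(2P_i)$ for $p\ge2P_{i-1}$. Thus
\begin{equation}\label{eq_step}
n\bF(P_i)\ge\frac{H_i}{2},\qquad
n\bF(p)\le\frac{2H_iP_i}{p}\quad(p\ge2P_{i-1}).
\end{equation}

Give each user an independent uniform variable $\xi\in[0,1]$, and let him accept $p$ when $\xi\le\bF(p)$. Fix steps $r+1,\ldots,r+m$. In the \emph{restricted market}, for each $j\le m$, every offer above $P_{r+j}$ is refused while exactly $j-1$ sales have been made. Its $j$th sale therefore has price at most $P_{r+j}$.

\begin{lem}\label{lem_stair}
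For any policy, the real and restricted markets have different histories with probability at most $\sum_{i=r+1}^{r+m}4H_i/L_i$.
\end{lem}

\begin{IEEEproof}
Fix $j\le m$ and put $i=r+j$. Condition on the policy's random seed, on the arrival slots, on $J_1,\ldots,J_{i-1}$, and on the restricted history up to sale $j-1$. That history uses $G$ only on $[0,P_{i-1}]$. Hence $J_i$ is still uniform, and the later users' variables $\xi$ are fresh.

The prices that the policy would offer to the later users, if they all refused, are now fixed. For each such price $p$, the probability that $p>P_i$ and $\xi\le\bF(p)$ is, by (\ref{eq_step}), at most
\[
\frac{2H_i}{n}\,\E\Big[\frac{P_i}{p}\mathbf 1\{P_i<p\}\Big]\le\frac{2H_i}{n}\cdot\frac{2}{L_i}.
\]
The last step sums a geometric series. The expected number of users is at most $n$. The markets agree until one of these events occurs, so a union bound over users and over $j$ completes the proof.
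\end{IEEEproof}

We will build the steps $i=r+1,\ldots,r+m$ by the rule
\begin{equation}\label{eq_rule}
L_i=\lfloor\tfrac14\log H_{i-1}\rfloor,\quad H_i=\sqrt{L_i},\quad \Gamma_i=n/H_i.
\end{equation}
Let $y_j=\log^{(j)}H_r$ and suppose $y_m\ge2^{10}$. Induction gives
\begin{equation}\label{eq_growth}
L_{r+j}\ge y_j/32,\qquad H_{r+j}\ge y_j^{1/4}\qquad(1\le j\le m).
\end{equation}
The rule is admissible because $4^{L_i}\le\sqrt{H_{i-1}}\le H_{i-1}/H_i$. Under it, the sum in Lemma \ref{lem_stair} is $\sum_i4/H_i\le8/H_{r+m}$.

\subsection{The Converse}

Suppose that the steps up to $r$ are given, and let $n\ge\Gamma_r^2$ be large. Append $k$ steps by (\ref{eq_rule}), except that the last has $H_{r+k}=1$. Then append a step with $L_{r+k+1}=1$ and $\Gamma_{r+k+1}=n^2$. Any further steps may follow. Write $L=L_{r+k}$ and $P=P_{r+k}$. By (\ref{eq_growth}), $L=\Omega(\log^{(k)}n)$. By (\ref{eq_step}), posting $P$ throughout shows that $\OPT(F)\ge(1-e^{-1/2})P$.

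We bound the expectation of the revenue divided by $P$. In the restricted market with $m=k$, the first $k-1$ sales contribute at most $k2^{-L}$. The last sale contributes at most $1/L$ if its price is below $P/L$. For the remaining prices, condition as in Lemma \ref{lem_stair} with $j=k$. A fixed price $p$ lies in $[P/L,P]$ with probability at most $(1+\log L)/L$. In that case $p\ge2P_{r+k-1}$, so $p\bF(p)/P\le2/n$ by (\ref{eq_step}). Summing over users gives at most $2(1+\log L)/L$.

The real market differs with probability at most $8/H_{r+k-1}+4/L=O(1/L)$. On that event, sales at prices up to $2P$ contribute at most $2k$. Prices above $2P$ contribute at most $8/n$ in total, by (\ref{eq_step}) for step $r+k+1$. Therefore every policy has
\begin{equation}\label{eq_avg}
\E_F\big[\Rev(\mathcal A,F)/\OPT(F)\big]=O(\eta_k(n)).
\end{equation}
The case $r=0$ gives $\rho=O(\eta_k(n))$.

For the last claim, repeat the construction for a rapidly growing sequence of hovering times. This yields one infinite random staircase for which (\ref{eq_avg}) holds along the whole sequence, with the same constant. Its $G$ is finite and piecewise linear, so $F$ has a density. By Fatou's lemma, some realization has $\liminf\Rev/(\eta_k(n)\OPT)=O(1)$.

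\section{Proof of Proposition \ref{pro_mhr}}\label{app_mhr}

Let $V=\max\{p:\bF(p)\ge1/n\}$, which lies in $[1/n,n^2]$. Log-concavity gives $\bF(yV)\ge n^{-y}$ for $y\le1$, and $\bF(yV)\le n^{-y}$ for $y>1$. The expected sum of the $k$ largest valuations is therefore at most $kV+n\int_V^\infty\bF\le V(k+1/\ln n)$.

Put $\delta=4\ln\ln n/\ln n$. Descend from $n^2$ to $n^{-2}$ by factors of $1-\delta$, and give equal time to these $O(\ln^2n)$ prices. One of them lies in $[(1-\delta)^2V,(1-\delta)V]$. It meets $\Omega(n^\delta/\ln^2n)=\Omega(\ln^2n)$ willing users in expectation. By Chebyshev's inequality, all $k$ units are sold at this price or higher with probability $1-O(1/\ln^2n)$.

\section{Proof of Theorem \ref{thm_joint}: The Guarantee}\label{app_upper}

All constants in this appendix are absolute. We may assume $W>0$, since the claim is otherwise trivial.

\subsection{Finding the Price Level}

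By Proposition \ref{pro_sweep} and (\ref{eq_L}), the sweeps use at most $\log^*n$ sales and $O(B/\sqrt\kappa)$ slots. They fail with probability at most $14/\sqrt\kappa$.

Let $d=\lceil4\ln\kappa\rceil$. To test a price, post it for up to $\lceil4dB/\kappa\rceil$ slots. Stop and declare a pass as soon as $d$ users have bought. By Proposition \ref{pro_basic}(c), the expected number of willing users is at least $2d$ if $p\le\pi$, and at most $d/3$ if $p\ge16\pi$. By Chernoff bounds, a price of the first kind fails, or one of the second kind passes, with probability at most $e^{-d/4}\le1/\kappa$.

Run a binary search on the integer exponents in $[a,a+L+4]$, counting the lowest as a pass and the highest as a fail. It returns $j$ such that $2^j$ passes and $2^{j+1}$ fails. Set $\hat\pi=2^{j+1}$. This takes $O(\log^2\kappa)$ sales and $O(B\log^2\kappa/\kappa)$ slots.

A sale uses at most a $1/\kappa$ share of the capacity, and its service uses at most the same share of the battery. So the whole search fits in a share $1-W$ of both, if $C_0$ is large enough. With probability $1-O(\kappa^{-1/2})$ we have $\pi<\hat\pi<32\pi$. We condition on this event.

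\subsection{The Range of the Bisection}

Proposition \ref{pro_basic}(c) gives $R^*\le U\le64R(\pi)$. The initial interval $I_0$ corresponds to the prices from $\underline p=\hat\pi/64\le\pi/2$ to $\bar p=\sigma^2U>\pi$.

A price below $\underline p$ has $R(p)\le\kappa\pi/2\le R(\pi)$. A price above $\bar p$ has $R(p)\le np/G(p)\le n\bar p/G(\bar p)$. Also $G(\bar p)\ge n\sigma^2\ge n/\kappa$, so the capacity does not bind at $\bar p$, and
\[
R(\bar p)=\frac{n\bar p}{n/K+G(\bar p)}\ge\Big(1-\frac1{K\sigma^2}\Big)\frac{n\bar p}{G(\bar p)}.
\]
Since $K\sigma^3\ge1$, the maximum of $R$ on $[\underline p,\bar p]$ is at least $(1-\sigma)R^*$.

Put $\varphi(x)=R(1/x)/U\in[0,1]$, $\psi=1/\varphi$ and $M(I)=\max_I\varphi$. The maximum exists because $R$ is upper semicontinuous. The function $\psi$ is convex, so $\varphi$ is quasi-concave. We have $\varphi(\max I_0)\ge\beta$ and $M(I_0)\ge2\beta$. By Proposition \ref{pro_basic}(d), the revenue $UY$ of a trial at $x\in I_0$ satisfies
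\begin{equation}\label{eq_noise}
\|Y-w\varphi(x)\|_4\le2\sigma\sqrt w+3\sigma^2 .
\end{equation}
Every unshortened trial has $w\ge\sigma^2$, and then the bound is at most $5\sigma\sqrt w$.

It remains to show that the trials earn at least $U(WM(I_0)-O(\sigma))$ in expectation.

\subsection{The Geometry of One Round}

Write $\varphi_j=\varphi(x_j)$ and $\psi_j=\psi(x_j)$. Define the left gap $\max\{\varphi_2,\beta\}-\varphi_1$ and the right gap $\varphi_2-\varphi_3$. Let $\gamma$ be the larger of the two.

First, \emph{removing a side with a positive gap does not change $M(I)$}. If the left gap is positive, then $x_2$ or $\max I_0$ has a larger value than $x_1$. Quasi-concavity then gives $\varphi\le\varphi_1$ to the left of $x_1$. The right side is treated in the same way.

Second, suppose $\gamma\le\beta/2$. Then $\varphi_1\ge\beta/2$, and quasi-concavity gives $\varphi_2,\varphi_3\ge\beta/2$. Hence $\delta=\max\{\psi_1,\psi_3\}-\psi_2$ lies in $[0,4\gamma/\beta^2]$. Convexity gives $\psi\ge\psi_2-2\delta$ on $I$. Therefore
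\begin{equation}\label{eq_flat}
\max_j\psi_j-\min_I\psi\le12\gamma/\beta^2 .
\end{equation}
Since $\psi\ge1$, it follows that
\begin{equation}\label{eq_gap}
M(I)-\min_j\varphi_j=O(\gamma).
\end{equation}
If $\gamma>\beta/2$, then (\ref{eq_gap}) holds because $\varphi\le1$.

\subsection{The Cost of One Round}

For the analysis, ignore the weight limit. Run the algorithm until it completes a level $0$, or completes its final trial, or \emph{aborts} by reaching $M(I)<\beta$. In the first two cases the total weight is at least one.

Charge each trial $w(M(I)-\varphi(x))+5\sigma\sqrt w$. Charge each removal the decrease in $M(I)$. Let $Q$ be the total charge. All charges are nonnegative, and the real algorithm follows this run until its weight is used up or the run aborts. By (\ref{eq_noise}), its expected revenue divided by $U$ is at least
\[
WM(I_0)-\E Q-\Pr(\text{abort}).
\]
An abort implies $Q\ge\beta$. So it suffices to prove $\E Q=O(\sigma)$.

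At the final trial the length of $I$ is at most $1/U\le\sigma^2\min I$. As $x\varphi(x)$ is nondecreasing, $\varphi(\max I)\ge(1-\sigma^2)M(I)$. This trial is charged $O(\sigma)$.

In each round, draw the outcomes of all levels in advance. Call level $l$ \emph{accurate} if $|Z_j-\varphi_j|\le\tau_l/4$ for $j=1,2,3$. By (\ref{eq_noise}), $\|Z_j-\varphi_j\|_4\le5\sigma4^l$. By Markov's inequality, level $l$ is inaccurate with probability at most $\frac3{16}16^{-l}$. A side removed at an accurate level $l$ has gap at least $\tau_l/2$.

The \emph{class} of a round is the least $i\ge0$ with $\gamma<2\tau_{i+1}$. It is determined before the round starts. It is at most the starting level, because $\gamma\le1$.

By (\ref{eq_gap}), a round is always charged $O(\gamma+\sigma)$. Suppose that its class is $i\ge1$ and that all levels $l\ge i$ are accurate. This has probability at least $1-16^{-i}/5$. Since $\gamma\ge2\tau_i$, the round ends at some level $l\ge i$, and it removes a side with a positive gap. Its charge is then $O(\gamma16^{-i}+\sigma4^{-i})$. As $\gamma=O(\sigma8^i)$, we conclude that \emph{a round of any class $i\ge0$ has conditional expected charge $O(\sigma2^{-i})$}.

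\subsection{Counting the Rounds}

A round with $\gamma>\beta/2$ has $2^{-i}=O(\sigma^{1/3})$. There are $O(\log\kappa)$ rounds and $\sigma\le\kappa^{-1/3}$. These rounds therefore contribute $O(\sigma^{4/3}\log\kappa)=O(\sigma)$.

Now fix $i$ and consider the rounds of class $i$ with $\gamma\le\beta/2$. Call a round \emph{clean} if all its levels are accurate. Given the past, this has probability at least $4/5$. A clean round either ends the run or removes a side whose gap is at least $\tau_i/2$.

Let $A(I)=\psi(\min I)-\min_I\psi$. This quantity never increases as $I$ shrinks. Indeed, if the new left end is at or before a minimizer, its value of $\psi$ is no larger than that of the old left end. Otherwise the new value of $A$ is zero.

Suppose that a clean round removes the left quarter and leaves $I'$. Since $M(I)\ge\beta$,
\[
A(I')=\psi_1-1/M(I)\ge M(I)-\varphi_1\ge\tau_i/2 .
\]
By (\ref{eq_flat}), $A(I')=O(\tau_i)$. A minimizer of $\psi$ on $I$ lies to the right of $x_1$, so convexity gives $A(I')\le\frac34A(I)$. These three facts allow only $O(1)$ such removals. The same holds on the right.

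So there are $O(1)$ clean rounds of this kind, and $O(1)$ rounds of this kind in expectation. Summing $O(\sigma2^{-i})$ over $i$ gives $\E Q=O(\sigma)$. Since $U\le64R^*$, Algorithm \ref{alg_joint} earns at least $(1-\lambda-O(\sigma))R^*$.

\section{Proof of Theorem \ref{thm_joint}: The Converse}\label{app_lower}

\subsection{The Term $\log^*n/\kappa$}

Let $m\ge1$ be the largest integer with $\log^{(m+1)}n\ge\kappa^{16}$, and put $m=0$ if there is none. Since $\kappa^{16}\le2^\kappa$, we have $m\ge\log^*n-\log^*\kappa-3$. If $m=0$, the bound $1-\rho\ge\lambda-C/\sqrt\kappa$ is trivial.

Otherwise take the staircase with $L_1=1$ and $\Gamma_1=n/\log n$, followed by $m$ steps built by (\ref{eq_rule}). Its largest valuation is $P=P_{m+1}$, and $H_{m+1}\ge\kappa^4$ by (\ref{eq_growth}). Thus $G(P)\le n/\kappa^4$ and $s(P)\ge\kappa-1$. Proposition \ref{pro_basic}(d) gives $\OPT(F)\ge P(\kappa-O(\sqrt\kappa))$.

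On the same arrivals, no policy makes more sales than the number $S_0$ obtained by posting price zero. By Proposition \ref{pro_basic}(d), $\E|S_0-\kappa|=O(\sqrt\kappa)$. Apply Lemma \ref{lem_stair} with $r=1$. Except with probability $8/\kappa^4$, the first $m$ sales bring at most $P_2+\cdots+P_{m+1}\le2P$. The expectation of the revenue divided by $P$ is therefore at most $\max\{0,\kappa-m\}+O(\sqrt\kappa)$. This gives $1-\rho\ge\lambda-O(\kappa^{-1/2})$.

In this construction $P\le4\Gamma_{m+1}/\Gamma_1\le4\log n$. For $4\le p\le P$, (\ref{eq_step}) gives $\bF(p)\le2\log n/n\le n^{-1/2}\le2^{-p/8}$. This is the tail bound stated after the theorem.

\subsection{A Testing Bound}

Let two distributions have odds $G$ and $G'$ at some price, with the larger at most $1+\delta$ times the smaller. Bounding the Kullback--Leibler divergence of one user's response by the chi-square divergence gives
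\begin{equation}\label{eq_kl}
\mathrm{KL}\le\frac{(G-G')^2}{(1+G)^2G'}\le\frac{\delta^2}{1+G}.
\end{equation}
By the chain rule, the divergence of the whole history is the expected sum of these terms. If that sum is at most $1/2$, Pinsker's inequality bounds the total variation distance by $1/2$.

To prove $1-\rho=\Omega(\sigma)$, we distinguish two cases by a small absolute constant $\zeta\in(0,1)$, chosen in the first case.

\subsection{The Case $\kappa\le\zeta K^{2/3}$}

Here $\kappa=k$ and $\sigma=k^{-1/2}$. Put $T=\lfloor B\rfloor$ and $\epsilon=1/(5\sqrt k)$. Define $\omega\le1/2$ by $\alpha T\omega/(1+\omega)=k$. For $\theta\in\{1,1+\epsilon\}$ let
\[
G_\theta(p)=\max\{p/\theta,\ 2p/\theta-1\}/\omega .
\]
After a common rescaling of prices, the two medians are $1$ and $1+\epsilon$.

Call a user \emph{high} if $v\ge\theta$. The number $N$ of high users in $T$ slots is binomial with mean $k$. Direct calculation gives
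\[
p\bF(p)\le\frac\theta2\big(\omega+(1-\omega)\bF(\max\{p,\theta\})\big),
\]
with equality for $p\ge\theta$. If a policy serves $X$ high users, then
\begin{equation}\label{eq_rev}
\Rev\le\frac\theta2\big(\omega\alpha T+(1-\omega)\E X\big)=O(k).
\end{equation}

An informed UAV can hover for $T'=\lfloor B-ck\rfloor$ slots. It posts $\theta$ until it has made $k-1$ sales, and afterwards posts an arbitrarily large price. We have $(T-T')k/T\le2k^2/K\le2\zeta^{3/2}\sqrt k$ and $\omega\alpha\le2k/T$. Hence
\begin{equation}\label{eq_opt}
\begin{split}
\OPT\ge\frac\theta2\big(&\omega\alpha T+(1-\omega)\E\min\{k,N\}\\
&-1-6\zeta^{3/2}\sqrt k\big).
\end{split}
\end{equation}
We show that $\E[\min\{k,N\}-X]=\Omega(\sqrt k)$ for one value of $\theta$, with a constant independent of $\zeta$. For small $\zeta$, (\ref{eq_rev}) and (\ref{eq_opt}) then give $1-\rho=\Omega(k^{-1/2})$.

The two odds differ by a factor of at most $1+3\epsilon$, and there are at most $k$ sales. By (\ref{eq_kl}), the divergence of the histories is at most $9\epsilon^2k<1/2$.

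Put $t=\lfloor T/4\rfloor$. Let $\mathcal E$ be the event that at least $t$ of the first $2t$ slots have price at least $1+\epsilon/2$. A UAV that has stopped counts as posting $\infty$. Either $\mathcal E$ has probability at least $1/4$ under $\theta=1$, or its complement has probability at least $1/4$ under $\theta=1+\epsilon$.

In the first case, a \emph{mistake} is a user with $v\in[1,1+\epsilon/2)$ in a slot priced at least $1+\epsilon/2$. He is high and is not served. In the second case, a mistake is a user with $v\in[1+\epsilon/2,1+\epsilon)$ in a slot priced below $1+\epsilon/2$. He is served and is not high. In both cases, each slot of the stated kind produces a mistake with the same probability, which is at least $\epsilon k/(8T)$.

The number of mistakes in the first $t$ such slots is binomial with mean $\Omega(\sqrt k)$, if we add fictitious slots when there are too few. Apply Chebyshev's inequality to this number and to the number of high users. With probability at least $1/8$, the first $2t$ slots contain $D=\Omega(\sqrt k)$ mistakes, and their number of high users is within $4\sqrt k$ of its mean.

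The number of high users in the remaining slots is independent of this event and has variance at least $k/3$. By the Berry--Esseen theorem, each of $\{N\le k\}$ and $\{N\ge k\}$ then has conditional probability $\Omega(1)$. In the first case $X\le N-D$, and in the second $X\le k-D$. So $\min\{k,N\}-X\ge D$ with probability $\Omega(1)$. This difference is never negative, and the claim follows.

\subsection{The Case $\kappa>\zeta K^{2/3}$}

Here $\sigma=O(K^{-1/3})$. As in \cite{HMR}, we perturb the far tail of a nearly equal-revenue distribution. Put $\epsilon=\zeta K^{-1/3}/2$. For $j\in\{0,1\}$ let
\[
G_j(p)=\frac nK\Big(\frac p\epsilon+2j\max\{p-1,0\}\Big)\quad(p\le2),
\]
and let $G_j=\infty$ above $2$. The medians are equal and can be rescaled to one. Without the capacity limit, the nominal revenue $R_j$ satisfies
\[
\frac{K}{R_j(p)}=\frac1\epsilon+\frac1p+2j\max\Big\{1-\frac1p,0\Big\}\quad(p\le2).
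\]
The best price is $2$ for $j=0$ and $1$ for $j=1$, and $R_j^*=\Theta(\epsilon K)$. Call $p$ \emph{wrong} if $j=0$ and $p\le4/3$, or if $j=1$ and $p>4/3$. A wrong price has $R_j(p)\le(1-\epsilon/5)R_j^*$.

In any slot, the expected revenue is $R_j(p)/B$ times the expected energy used. Let $Y_0$ be the share of $B$ spent in slots priced at most $4/3$, and let $Y_1=1-Y_0$. Then
\[
\Rev_j\le R_j^*\big(1-\tfrac\epsilon5\E_jY_j\big).
\]
The odds differ only on $[1,2]$. There they differ by a factor of at most $1+\epsilon$, and $\bF\le\epsilon K/n$. By (\ref{eq_kl}), the divergence of the histories is at most $\epsilon^3K<1/2$. Hence $\E_0Y_0+\E_1Y_1\ge1/2$, and for some $j$ we have $\Rev_j\le(1-\epsilon/20)R_j^*$.

Finally, let an informed UAV post the best price, whose nominal sales are $\mu\le\epsilon K\le k/2$. Without the capacity limit it uses more than $B-1-c$ energy. Its sales $S$ therefore satisfy $\E S\ge\mu-1$. A finite limit $k$ removes at most $\E(S-\mu)^2/(k-\mu)=O(1)$ expected sales, by Proposition \ref{pro_basic}(d). So $\OPT\ge R_j^*-O(1)$. Since $\epsilon R_j^*=\Theta(K^{1/3})$ is large, $1-\rho=\Omega(\epsilon)=\Omega(\sigma)$.

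\section{Proof of Proposition \ref{pro_plan}}\label{app_plan}

Put $z=(1+\alpha c)/(1+2\alpha c)$. The pair $k=\lfloor zK\rfloor$, $T=\lfloor zB\rfloor$ satisfies $T+ck\le B$. Its nominal revenue $p\min\{k,\alpha T\bF(p)\}$ is at least $(z-1/K)R(p)$, where $R$ belongs to the problem without a capacity limit. Also $\alpha T\ge n/3$, so the median lies in the range that Theorem \ref{thm_joint} allows. That theorem, applied to the Stage III problem $(k,T)$, gives the lower bound.

Conversely, let a planned policy have $\E T=xB$. If $G(p)=p$, each user yields at most $1$ in expectation, so the policy earns at most $xn$. An arbitrarily large price shows that $\OPT\ge n(1-1/K)$. If instead every valuation equals $1$, the policy earns at most $(1-x)B/c$, while $\OPT\ge K-O(\sqrt K)$. The smaller of the two ratios is at most
\[
\big(1+O(K^{-1/2})\big)\min\Big\{x,\ (1-x)\frac{1+\alpha c}{\alpha c}\Big\},
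\]
and the minimum is at most $z$.

\end{document}
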